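# Sparser Approximate Equilibria for Greedy Routing in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

In the greedy routing reachability game of Lenzner and Machaira, agents in a metric space buy as few links as possible while keeping a greedy routing path to everyone else. For undirected links in the Euclidean plane, they compute a network in which no agent can save more than two edges and whose size is at most 1.8 times the optimum. They place the price of anarchy between 1.75 and 1.8 and ask whether exact equilibria exist.

We reduce the approximation factor in the plane from 1.8 to $3/2+\varepsilon$, with the same stability guarantee and in polynomial time for every fixed $\varepsilon>0$. We also raise the lower bound on the price of anarchy in the plane to $37/21>1.76$. Finally, we give an instance with undirected links in $\mathbb R^{45}$ that has no pure Nash equilibrium. Existence in the plane remains open.

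## 1 Introduction

Greedy routing forwards a packet to a neighbor that is strictly closer to its destination [13]. This rule needs no routing tables, but it works only if such a neighbor is always available. Networks with this property are called *navigable*. When independent devices create the links, a navigable network should be sparse, and its participants should have little reason to change it.

With undirected links these goals interact. A sparse network relies on edges that help both endpoints, whereas the buyer of an edge does not care whether the other endpoint benefits. The known algorithm for stable navigable networks starts from edges that the agents choose separately. Its approximation guarantee is therefore the upper bound on the price of anarchy [14].

In this paper we separate the two quantities. In the plane, we compute almost stable networks whose guarantee is strictly better than the price of anarchy.

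### 1.1 Model and Preliminaries

We use the undirected model of [14]. The agents, also called nodes, form a set $\mathcal P$ of $n\ge2$ distinct points in a metric space with distance $d$. Agent $u$ buys a set $S_u$ of incident edges. A strategy-profile $\mathbf s$ defines the network $G(\mathbf s)$ of all bought edges. Let $I_u$ be the set of agents that buy an edge to $u$.

A *greedy routing path* to $t$ is a path ending in $t$ along which the distance to $t$ strictly decreases. The cost of $u$ is $|S_u|$ if $u$ has such a path to every other node, and $\infty$ otherwise. A network is navigable if these paths exist for all ordered pairs. Let $\mathrm{OPT}$ be the minimum number of edges of a navigable network on $\mathcal P$.

A profile is a *Nash equilibrium* (NE) if no agent can lower its cost by changing its strategy. It is a *$+2$-NE* if no agent can lower its cost by more than 2. In both cases the network is navigable, since an agent can always buy all its incident edges. The *price of anarchy* (PoA) is the supremum, over all instances and their NE, of the total cost divided by $\mathrm{OPT}$.

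Node $v$ *covers* $t$ for $u$ if $d(v,t)<d(u,t)$. We write $C(u,t)$ for the set of all such nodes $v$. A *greedy routing set* of $u$ is a set of other nodes that meets $C(u,t)$ for every $t\ne u$. For an edge set $E$, let $N_E(u)$ be the neighborhood of $u$. Let $F$ be the edge set of the *nearest neighbor graph*, which joins each node to all its nearest neighbors. Running times refer to points with rational coordinates.

We use the following known results.

* **Delaunay triangulations** [8]. A finite non-collinear set in the plane has a Delaunay triangulation $DT$, which is planar and has at most $3n-6$ edges. The Voronoi cell of a node is determined by its neighbors in $DT$. If a circle passes through at least three nodes and has none in its interior, then $DT$ triangulates the convex hull of the nodes on it.
* **Petersen's theorem** (see [3]). Every bridgeless cubic graph has a perfect matching.
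* **Hakimi's theorem** [11]. If every set of $k$ vertices of a graph spans at most $2k$ edges, for all $k$, then each edge can be assigned to an endpoint so that no vertex receives more than two.
* **Planar separators** [15]. For every $K\ge1$, an $n$-vertex planar graph has a set of $O(n/\sqrt K)$ vertices whose removal leaves components of size at most $K$.

All four objects can be computed in polynomial time. For collinear points, $DT$ denotes the path through consecutive points.

### 1.2 Related Work

Network creation games go back to Fabrikant et al. [9]. Gulyás et al. [10] and Berger et al. [2] study versions with greedy routing and directed edges. There, finding the sparsest navigable network amounts to a separate set cover problem for each node; see Conway et al. [7] for algorithms and hardness results. Undirected edges couple these problems. In the plane, $DT$ is navigable [4] and hence is a 3-approximation.

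The closest work is that of Lenzner and Machaira [14], who introduced the game studied here. For the plane they give the bounds $1.75\le\mathrm{PoA}\le1.8$ and an algorithm for a $+2$-NE with at most $1.8\cdot\mathrm{OPT}$ edges. We know of no later improvement. We adopt three of their ideas: instances built from nearest neighbor pairs, the replacement of edges that only one endpoint needs, and the use of Hakimi's theorem to assign ownership. Our proofs do not depend on their theorems.

Games in which players jointly pay for shared resources can lack pure equilibria [1, 5, 12]. Our example is inspired by the standard two-player instances with two competing bundles per player. These do not apply directly, because two of our agents can share only one edge.

### 1.3 Our Contribution

Our main result is Theorem 3. In the Euclidean plane, for every fixed $\varepsilon\in(0,1]$, we compute in polynomial time a $+2$-NE with at most
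$$\min\{3(n-1),\ 2\,\mathrm{OPT}-(1-\varepsilon)(n-1)\}\le\left(\tfrac32+\varepsilon\right)\mathrm{OPT}$$
edges. No general position assumption is needed. The key observation is that fixing two edges per agent, in addition to $F$, splits the agent's remaining requirements into independent tasks. Each task can be solved by one edge, and the game on these tasks can be stabilized exactly.

Theorem 1 shows that the PoA in the plane is at least $37/21$, so $7/4$ is not its true value. We do not improve the upper bound of 1.8 on the PoA. Theorem 2 answers the existence question of [14] negatively for general metrics and for $\mathbb R^{45}$.

## 2 Properties for Greedy Routing

**General Metrics.** We first record the local nature of the game, which also underlies [7, 14].

**Lemma 1.**

(a) *A network is navigable if and only if the neighborhood of every agent is a greedy routing set.*

(b) *If $G(\mathbf s)$ is navigable, then buying edges to a set $S$ gives agent $u$ finite cost if and only if $I_u\cup S$ is a greedy routing set of $u$.*

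(c) *If $u$ is a nearest neighbor of $t$, then $C(u,t)=\{t\}$. Hence every navigable network contains $F$.*

*Proof.* In (a) and (b), necessity follows from the first step of a greedy routing path. For sufficiency in (a), repeatedly move to a neighbor closer to the destination.

For sufficiency in (b), let $v\in I_u\cup S$ cover $t$. A greedy routing path from $v$ to $t$ in $G(\mathbf s)$ visits only nodes closer to $t$ than $u$. It therefore avoids $u$ and survives the strategy change.

In (c), no node other than $t$ is closer to $t$ than $u$ is. ∎

In the situation of (c), we call the edge $ut$ *mandatory* for $u$. The next lemma is our tool for certifying stability.

**Lemma 2.** *Let $G(\mathbf s)$ be navigable. Suppose that $C(u,t_1),\dots,C(u,t_k)$ are pairwise disjoint and disjoint from $I_u$. Then every strategy of $u$ has cost at least $k$.*

*Proof.* By Lemma 1(b), a strategy of finite cost buys an edge into each of these sets. ∎

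We call such nodes $t_1,\dots,t_k$ *witnesses* for $u$.

**2D Euclidean Metrics.** For the rest of this section, place agent $u$ at the origin. The following cone argument is standard [6, 14].

**Lemma 3.** *If $0<|v|\le|t|$ and $\angle vut\le60^\circ$, and $|v|<|t|$ or $\angle vut<60^\circ$, then $|t-v|<|t|$. Moreover, $N_F(u)$ can be extended to a greedy routing set by at most four nodes.*

*Proof.* The first claim follows from $|t-v|^2=|t|^2+|v|\,(|v|-2|t|\cos\angle vut)$.

Measure angles from a nearest neighbor $v$ of $u$. A node within $60^\circ$ of $v$ is covered by $v$ or is itself a nearest neighbor. So the nodes not covered by $N_F(u)$ have angles in $(60^\circ,300^\circ)$. Split this range into four half-open cones of angle $60^\circ$. In each cone, a closest uncovered node covers all uncovered nodes of that cone. ∎

For a node $v\ne u$, let $H_v=\{y:2\langle y,v\rangle>|v|^2\}$. This is the open half-plane of points closer to $v$ than to $u$. If $y\in H_v$ and $\lambda\ge1$, then $\lambda y\in H_v$.

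The *cell* of a set $A$ of nodes is $Q(A)=\mathbb R^2\setminus\bigcup_{v\in A}H_v$. Thus $A$ is a greedy routing set exactly if $u$ is the only node in $Q(A)$. The *side* of $v\in A$ is the closed convex set $\sigma_v=Q(A)\cap\partial H_v$. For $y\notin Q(A)$, the last point of the cell on the ray from $u$ through $y$ is
$$\pi(y)=y\Big/\max_{v\in A}\frac{2\langle y,v\rangle}{|v|^2}.$$
The map $\pi$ is continuous, and
$$\pi(y)\text{ lies on some side, and }\pi(y)\in\sigma_v\text{ implies }y\in H_v.\tag{1}$$

A *task* of $u$ is a triple $(u,T,v)$, where $T\subseteq\mathcal P\setminus\{u\}$ is nonempty and $v$ covers all of $T$ for $u$. Its *default edge* is $uv$. Two tasks of $u$ are *independent* if no node covers a member of each for $u$.

**Lemma 4.** *Let $N_F(u)\subseteq B\subseteq\mathcal P\setminus\{u\}$, and let $m\le4$ be the minimum number of nodes that extend $B$ to a greedy routing set. In polynomial time we can find a set $X$ of $\lfloor m/2\rfloor$ nodes and $\lceil m/2\rceil$ pairwise independent tasks of $u$, such that every node other than $u$ is covered by $B\cup X$ or belongs to one of the tasks.*

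*Proof.* Among all extensions $M$ of size $m$, choose one whose cell $Q=Q(B\cup M)$ is inclusion-minimal. There are $O(n^4)$ candidates. Since $M$ has minimum size, each $c\in M$ covers a node $t_c$ that no other member of $B\cup M$ covers. By (1), $\pi(t_c)$ lies on $\sigma_c$ and on no other side.

We first claim that
$$\sigma_c\not\subseteq H_x\quad\text{for all }c\in M\text{ and all nodes }x\ne u.\tag{2}$$
Suppose that $\sigma_c\subseteq H_x$, and let $Q'$ be the cell obtained by replacing $c$ with $x$. A point $y\in Q'\setminus Q$ would have $\pi(y)\in\sigma_c\subseteq H_x$ and hence $y\in H_x$, which is impossible. So $Q'\subseteq Q$, and the new set is again an extension. As $Q'$ misses the nonempty set $\sigma_c$, this contradicts the choice of $M$.

Let $v\in B$ be a nearest neighbor of $u$. Every node $x\ne u$ satisfies $|x-v/2|\ge|x|-|v|/2\ge|v|/2$, with equality throughout only for $x=v$. Hence $v/2$ lies in no $H_x$, and $\sigma_v$ is the only side containing it.

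Measure angles from $v$. For $c\in M$, the angles of the points of $\sigma_c$ then form an interval $J_c\subset(0^\circ,360^\circ)$. The angle of $t_c$ lies in $J_c$ and in no other of these intervals. Number $M$ as $c_1,\dots,c_m$ in the order of the angles of the nodes $t_c$.

Let $X$ consist of the $c_i$ with even index. For odd $i$, let $T_i$ be the set of nodes $t\neq u$ that are not covered by $B\cup X$ and satisfy $\pi(t)\in\sigma_{c_i}$. It contains $t_{c_i}$. By (1), each $(u,T_i,c_i)$ is a task, and these tasks contain all nodes other than $u$ not covered by $B\cup X$.

It remains to prove independence when $m\ge3$. Suppose that $x$ covers both $t\in T_1$ and $t'\in T_3$. The segment $tt'$ lies in $H_x$, so it avoids $u$. It also avoids $H_{c_2}$ and $H_v$, because its endpoints do. By (1), neither endpoint has its angle in $J_{c_2}$. Therefore the angle of $t$ is below all of $J_{c_2}$, and the angle of $t'$ is above it.

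Seen from $u$, the segment thus sweeps either over all of $J_{c_2}$ or over the direction of $v$. In the first case, for every $z\in\sigma_{c_2}$ the segment contains a point $\lambda z$ with $\lambda>0$. Since this point is outside $H_{c_2}$, we have $\lambda\le1$. So $z\in H_x$, contradicting (2). In the second case, the same argument gives $v/2\in H_x$, which we excluded above. ∎

## 3 Greedy Routing: Undirected Edges

We begin with the quality of exact equilibria. We then turn to their existence and to the construction of approximate ones.

### 3.1 Price of Anarchy

**2D Euclidean Metrics.** In the lower bound of [14], each agent has a nearest neighbor as its partner and buys three further edges. In our instance, a constant fraction of the agents buys four. The construction uses exact ties between distances.

**Theorem 1.** *In 2D Euclidean metrics, the PoA is at least $37/21$.*

*Proof.* **The points.** Fix a large integer $\ell$. For $0\le i,j\le\ell$, *site* $(i,j)$ is the point $(i+j/2,\ j\sqrt3/2)$ in row $j$ of the triangular lattice. It has a *lower* agent at $(i+j/2,\ j(\sqrt3/2+h))$ and an *upper* agent at distance $h$ directly above the lower one. These agents are *partners*, and $u'$ denotes the partner of $u$. Choose $h\in(0,1)$ so small that every strict inequality between distances of sites also holds for their agents.

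For $0\le j<\ell$, the upper agents of row $j$ and the lower agents of row $j+1$ form a *strip*. List its agents from left to right as $z_0,z_1,\dots$. Any three consecutive ones form an equilateral triangle of side 1. Call the pairs $z_kz_{k+1}$ *legs*, the pairs $z_kz_{k+2}$ *bases*, and both kinds *links*. The only nodes within distance 1 of a strip agent $t$ are $t$, $t'$, and the nodes linked to $t$.

The agents of sites $(i,j)$ and $(i+1,j)$ form a rectangle, called *gap* $(i,j)$. It has an upper and a lower side. The gap is *special* if
$$2\le i,j\le\ell-2\quad\text{and}\quad i+2j\equiv0\pmod5.$$
In every other gap we *block* exactly one of these two sides. We block the upper side if $j=\ell$ or if one of the gaps $(i,j+1)$ and $(i-1,j+1)$ is special. Otherwise we block the lower side. In particular, the $2\ell$ sides that belong to no strip are blocked. Links that are not blocked are *open*.

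Both sides of a special gap are bases. We call these bases, and the strip triangles on them, *special*. For a special gap $(i,j)$, the gaps $(i-1,j+1)$ and $(i,j+1)$ above it have residues 1 and 2. The gaps $(i,j-1)$ and $(i+1,j-1)$ below it have residues 3 and 4. Outside row $\ell$, an upper side is blocked only at residues 3 and 4. So all four gaps are blocked on the side facing the special gap. The gaps $(i\pm1,j)$ are not special either. This gives:

> (A) Special triangles are node-disjoint. If $z_kz_{k+1}z_{k+2}$ is special, then the bases $z_{k-1}z_{k+1}$ and $z_{k+1}z_{k+3}$ exist and are blocked.

Now perturb each strip. Give blocked bases length $1+2\eta$ and the links of special triangles length $1+\eta$. All other links keep length 1 and are called *plain*. A strip is a chain of triangles, so it can be rebuilt with these lengths one triangle at a time, continuously in $\eta$.

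Choose $\eta>0$ so small that all strict inequalities between distances of agents persist. Then partners are each other's unique nearest neighbors, and:

> (B) If $ut$ is a link, then $C(u,t)$ consists of $t$, $t'$, and the nodes joined to $t$ by a link shorter than $ut$.

**Two networks.** Let $G^*$ consist of all partner edges, all open links, and the $2\ell$ sides outside the strips.

In profile $\mathbf s$, each upper agent buys the edge to its partner. In addition, for every open link $ut$, *each* endpoint $u$ buys an edge to a node $b(u,t)\in C(u,t)$. We set $b(u,t)=t'$ unless $ut$ is a special base. For a special base $z_kz_{k+2}$, we set
$$b(z_k,z_{k+2})=z_{k+3}\quad\text{and}\quad b(z_{k+2},z_k)=z_{k-1}.$$
These nodes cover as required, because $z_{k+2}z_{k+3}$ and $z_{k-1}z_k$ are plain by (A).

**Both networks are navigable.** We check Lemma 1(a) for the upper agent $u$ of site $(i,j)$. The argument for lower agents is the same after a rotation by $180^\circ$. The partner $u'$ covers all agents in lower rows and all lower agents of row $j$.

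Let $t$ be the upper agent of a horizontally adjacent site. If $ut$ is an open link, then $t$ is covered by $t$ in $G^*$ and by $b(u,t)$ in $G(\mathbf s)$. Suppose that $ut$ is blocked. In $G^*$, either $j=\ell$ and $ut$ is an edge, or the third node of the triangle on $ut$ is a neighbor of $u$ that covers $t$. In $G(\mathbf s)$, the opposite side $u't'$ is a plain base. So $t'$ buys an edge to $u$, and $t'$ covers $t$.

If $j=\ell$, these neighbors at the adjacent sites also cover the rest of the row. If $j<\ell$, then in both networks $u$ has a neighbor at site $(i,j+1)$ and, if $i\ge1$, at site $(i-1,j+1)$. These sites lie at distance 1 in directions $60^\circ$ and $120^\circ$, and the neighbors cover both agents there. Every remaining site has distance greater than 1 and direction in $[0^\circ,180^\circ]$, or in $[0^\circ,60^\circ]$ if $i=0$. Its agents are covered by Lemma 3 and the choice of $h$ and $\eta$.

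**The profile is a NE.** As witnesses for $u$ we take all nodes joined to $u$ by an open link, and also $u'$ if $u$ is an upper agent. There is one witness for each edge that $u$ buys.

We have $C(u,u')=\{u'\}$, and $C(u,t)=\{t,t'\}$ for every plain link $ut$. For two corners $u,t$ of a special triangle $z_kz_{k+1}z_{k+2}$, properties (A) and (B) give
$$C(u,t)\subseteq\begin{cases}\{t,t',z_{k-1},z_{k-2}\}&\text{if }t=z_k,\\ \{t,t'\}&\text{if }t=z_{k+1},\\ \{t,t',z_{k+3},z_{k+4}\}&\text{if }t=z_{k+2}.\end{cases}$$
The other open links of $z_k$ are plain and lead to the left. Those of $z_{k+2}$ are plain and lead to the right, and $z_{k+1}$ has none. Hence the sets of the witnesses of any agent are pairwise disjoint.

Let $w\in I_u$. We show that $w$ lies in none of these sets.

* Suppose that $w=u'$. Then $u$ is a lower agent, so $u'$ is not a witness. The other sets do not contain $u'$.
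* Suppose that $u=b(w,u')$, where the open link $wu'$ is not a special base. Then $w\neq u'$, and $w$ does not share a strip with $u$. So $w\in C(u,t)$ requires $w=t'$ for an open link $ut$. The partners of the endpoints of a leg are never linked. Thus $ut$ and $u't'$ are the two sides of a gap. Both are open, so the gap is special, a contradiction.
* Suppose, up to reflection, that $w=z_k$ and $u=z_{k+3}$ for a special base $z_kz_{k+2}$. By (B), a witness covered by $w$ must be linked to both $w$ and $u$. It is therefore $z_{k+1}$ or $z_{k+2}$. But $uz_{k+1}$ is blocked and $uz_{k+2}$ is plain.

By Lemma 2, every agent plays a best response.

**Counting.** Up to terms of order $\ell$, there are $\ell^2$ sites, $2\ell^2$ legs, $\ell^2$ gaps and $\ell^2/5$ special gaps. Hence there are $\frac{16}5\ell^2+O(\ell)$ open links. The NE has cost $\frac{37}5\ell^2+O(\ell)$, while $G^*$ has $\frac{21}5\ell^2+O(\ell)$ edges. Letting $\ell\to\infty$ proves the claim. ∎

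### 3.2 Approximate Nash Equilibria

**General Metrics.** We first show that exact stability is not always attainable.

**Theorem 2.** *There is an instance with 46 agents that has no NE. It can be realized in $\mathbb R^{45}$.*

*Proof.* Take a *hub* and five *core* agents $i\in\mathbb Z_5$. Let $A_i=\{i+1,i+2\}$ and $B_i=\{i-1,i-2\}$. For every $i$ and every $(p,q)\in A_i\times B_i$, add two twin *targets* with *client* $i$ and *anchors* $p,q$. The distances are:

* 3 between a target and each of its anchors;
* 4 between core agents;
* 5 between a target and its client, and between the hub and every other node;
* 6 for all other pairs.

All distances lie in $[3,6]$, so this is a metric. The set $F$ consists of the target–anchor edges and all edges at the hub.

We determine what $F$ covers. Pairs at distance 3 and pairs involving the hub are adjacent. The hub covers every destination at distance 6. Any two core agents are the anchors of some target, which covers each for the other. For a target, an anchor covers its client. The only remaining requirement is that a client $i$ must cover its targets $t$. Here $C(i,t)$ consists of $t$ and its two anchors.

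Suppose that there is a NE. Its network contains $F$, so by Lemma 1(b) only core agents buy edges outside $F$.

Suppose that core agent $i$ buys an edge outside $F$ to a target $t$. This edge could be dropped unless $i$ is the client of $t$ and is adjacent to neither anchor. In that case $i$ also buys the edge to the twin of $t$, and it could replace both by one edge to an anchor. So all edges outside $F$ join core agents. Consequently, each $i$ is adjacent to all of $A_i$ or to all of $B_i$.

Let $a$ of the ten core edges be absent, and let $a_i$ of these be incident to $i$. If $i$ is adjacent to all of $A_i$, then it buys no edge to $B_i$. It could therefore replace all its core edges by the $a_i$ missing edges to $B_i$. The other case is symmetric. Hence $i$ buys at most $a_i$ core edges. Summing over $i$ gives $10-a\le2a$, so $a\ge4$.

Orient all ten core pairs from $i$ to $A_i$, and let $W$ be the set of agents $i$ adjacent to all of $A_i$. An absent edge $i\to j$ has $i\notin W$. It also has $j\in W$, because $i\in B_j$. All in-degrees and out-degrees equal 2, so exactly half of the arcs across the cut enter $W$. Thus $a\le|W|(5-|W|)/2\le3$, a contradiction.

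The game depends only on comparisons between distances. So we may replace each nonzero distance $d$ by $\sqrt{1+\theta d}$ with $\theta>0$. At $\theta=0$, the Gram matrix relative to one node is that of a regular simplex and is positive definite. It stays positive definite for small $\theta$, which yields points in $\mathbb R^{45}$. ∎

Next we give a sufficient condition for approximate stability.

**Definition 1.** A *frame* consists of an edge set $E_0\supseteq F$, an assignment of each edge of $E_0\setminus F$ to one of its endpoints, and a set of tasks. For every agent $u$ we require that:

1. at most two edges are assigned to $u$;
2. every node $t\ne u$ not covered by $N_{E_0}(u)$ belongs to a task of $u$;
3. the tasks of $u$ are pairwise independent.

The *size* of the frame is the number of edges in the union of $E_0$ and the default edges.

**Lemma 5.** *In any metric space, a frame of size $L$ can be turned into a $+2$-NE with at most $L$ edges in polynomial time.*

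*Proof.* A network *serves* a task $(u,T,v)$ if the neighbors of $u$ together cover $T$. An edge is *critical* for a served task if the task is no longer served after its removal. By independence, an edge is critical for at most one task at each endpoint.

We maintain a set $Y$ of default edges outside $E_0$ such that $E_0\cup Y$ serves all tasks. This network is navigable by condition 2. Initially, $Y$ contains all default edges outside $E_0$. We apply two rules for as long as possible:

* **(R1)** Delete an edge of $Y$ that is critical for no task.
* **(R2)** If two edges of $Y$ are critical for a task $\tau$ and for no other task, replace them by the default edge of $\tau$.

Clearly (R1) keeps all tasks served. In (R2), let $\tau$ belong to $u$, and let the removed edges be $uw_1$ and $uw_2$. The default edge serves $\tau$. By independence, $w_1$ and $w_2$ cover nothing in the other tasks of $u$. Each of $w_1$ and $w_2$ loses just one edge, which is critical for none of its tasks. So all tasks remain served. Both rules decrease $|Y|$, so the process ends after at most $L$ steps.

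We now match each edge $e\in Y$ to a task for which it is critical. If $e$ is critical for a task whose default edge it is, choose such a task. Otherwise, let $e$ be the default edge of $(u,T,v)$. Since $v$ covers $T$, independence shows that $e$ is critical for no task of $u$. As (R1) does not apply, $e$ is critical for exactly one task, which belongs to $v$. Choose that task.

No task $\tau$ is chosen twice. If its default edge is present, then no other edge is critical for $\tau$. If it is absent, then all edges matched to $\tau$ are critical only for $\tau$, and two of them would trigger (R2).

Give each edge of $F$ to an endpoint for which it is mandatory. Give each edge of $E_0\setminus F$ to its assigned endpoint, and each edge of $Y$ to the agent of its matched task. If $u$ owns $f$ edges of $F$ and $k$ edges of $Y$, its cost is at most $f+k+2$.

For each of the $f$ mandatory edges, take the other endpoint as a witness. For each of the $k$ edges $uw\in Y$, take a node of the matched task that is covered by $w$ and by no other neighbor of $u$. For each witness $t$, the only neighbor of $u$ in $C(u,t)$ is the endpoint of the corresponding owned edge. Together with Lemma 1(c) and independence, this shows that these sets are pairwise disjoint and avoid $I_u$. By Lemma 2, every strategy of $u$ costs at least $f+k$. ∎

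**2D Euclidean Metrics.** We construct two frames. The first is useful when the optimum is dense. It uses the classical way of obtaining a quadrangulation from Petersen's theorem (see [3]).

**Lemma 6.** *In 2D Euclidean metrics, a frame of size at most $3(n-1)$ can be computed in polynomial time.*

*Proof.* For collinear points, the path $DT$ is a frame without tasks. Otherwise, join an auxiliary vertex to all nodes on the outer face of $DT$. The result is a maximal planar graph, whose dual is cubic and bridgeless. Petersen's theorem gives an edge set $R$ that contains exactly one edge of every face.

After deleting $R$, all faces have length four. The remaining graph is thus planar and bipartite, so any $k$ vertices span at most $2k$ edges. Set $E_0=(DT\setminus R)\cup F$. Hakimi's theorem provides the assignment required by condition 1. Since $DT$ is navigable, $E_0\subseteq DT$.

Fix an agent $u$ and consider its Voronoi cell $Q(N_{DT}(u))$, with sides $\sigma_v$ and map $\pi$. Let $U$ be the set of nodes other than $u$ that $N_{E_0}(u)$ does not cover. Suppose that some node $x$ covers $t,t'\in U$, where possibly $t=t'$. The segment $tt'$ lies in $H_x$ and so avoids the Voronoi cell. It also avoids $H_w$ for all $w\in N_{E_0}(u)$. By (1), for every point $y$ of the segment, $\pi(y)\in\sigma_v$ implies $uv\in R$.

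We claim that $\pi(y)$ lies on only one side. Otherwise it is the center of a circle through $u$ and at least two more nodes, with no node inside. Then $DT$ has a triangle $uab$ with $a$ and $b$ on this circle. So $\pi(y)\in\sigma_a\cap\sigma_b$, and both $ua$ and $ub$ belong to $R$, a contradiction.

The preimages of the sides under $\pi$ therefore partition the segment into finitely many closed sets. The segment is connected, so it is mapped into a single side.

Taking $x=t=t'$ shows that the sets $T_v=\{t\in U:\pi(t)\in\sigma_v\}$ partition $U$. By (1), each nonempty $T_v$ gives a task $(u,T_v,v)$, and we have just shown that these tasks are pairwise independent. All default edges belong to $DT$, so the size is at most $3n-6$. ∎

The second frame is built around a forest of shared edges. For a forest $\Gamma$ on $\mathcal P$ that is edge-disjoint from $F$, let $m_u(\Gamma)$ be the minimum number of nodes that extend $N_{F\cup\Gamma}(u)$ to a greedy routing set. By Lemma 3, this number is at most 4 and can be computed by enumeration. Define
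$$\operatorname{val}(\Gamma)=|F|+|\Gamma|+\sum_{u\in\mathcal P}m_u(\Gamma).$$

**Lemma 7.** *In 2D Euclidean metrics, given such a forest $\Gamma$, a frame of size at most $\operatorname{val}(\Gamma)$ can be computed in polynomial time.*

*Proof.* While some agent $u$ has $m_u(\Gamma)=4$ and is incident to an edge $uw\in\Gamma$, delete this edge. The value $m_u$ remains 4, and $m_w$ grows by at most one. Hence $\operatorname{val}(\Gamma)$ does not increase. Afterwards, every agent incident to $\Gamma$ has $m_u(\Gamma)\le3$.

Root each tree of $\Gamma$ and assign every edge to its child endpoint. Apply Lemma 4 to each agent $u$ with $B=N_{F\cup\Gamma}(u)$, obtaining a set $X_u$ and independent tasks. Let $E_0$ consist of $F\cup\Gamma$ and all edges from $u$ to $X_u$. Assign the latter to $u$. If an edge arises from both endpoints, assign it to just one.

An agent incident to $\Gamma$ receives at most $1+\lfloor3/2\rfloor=2$ edges. Every other agent receives at most $\lfloor4/2\rfloor=2$. So we have a frame. Beyond $F\cup\Gamma$, agent $u$ contributes at most $\lfloor m_u/2\rfloor+\lceil m_u/2\rceil=m_u$ edges to its size. ∎

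### 3.3 Computational Complexity

**2D Euclidean Metrics.** It remains to find a forest of small value. We do so by cutting the instance into pieces of constant size. One partition works for all navigable networks at once, so we can compute it without knowing the optimum. The bound on overlapping neighborhoods in the proof is standard for nearest neighbor graphs [16].

**Lemma 8.** *In 2D Euclidean metrics, for $\varepsilon\in(0,1]$, we can compute in polynomial time a partition of $\mathcal P$ into pieces of size $O(\varepsilon^{-4})$ with the following property. Every navigable network contains a forest with at least $(1-\varepsilon)(n-1)$ edges, each of which lies inside a piece.*

*Proof.* Let $k=\lceil2/\varepsilon\rceil$. If $n\le k$, use a single piece and a spanning tree. Otherwise, let $B(t)$ consist of the $k$ nodes closest to $t$, including $t$, with ties broken arbitrarily.

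The set $B(t)$ induces a connected subgraph of every navigable network. Indeed, a greedy routing path from $p\in B(t)$ to $t$ continues only through nodes strictly closer to $t$, and these belong to $B(t)$.

Next, each node $p$ belongs to at most $6k$ sets $B(t)$. Split the plane around $p$ into six half-open cones of angle $60^\circ$. In one cone, consider the nodes $t\ne p$ with $p\in B(t)$, and let $t^*$ be one farthest from $p$. By Lemma 3, each of them is strictly closer to $t^*$ than $p$ is. They all belong to $B(t^*)\setminus\{p\}$, so there are at most $k-1$ of them.

Apply the separator theorem to $DT$ with $K=O(k^2/\varepsilon^2)$, large enough that the separator $W$ has size at most $\varepsilon n/(12k)$. The pieces are the components of $DT-W$ and the single nodes of $W$.

Call $t$ *bad* if $B(t)$ meets $W$. There are at most $6k|W|\le\varepsilon n/2$ bad nodes. If $t$ is not bad, then $B(t)$ lies in one piece, because it is connected in $DT$.

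Take any navigable network and delete all edges between different pieces. A component with a node $t$ that is not bad contains all of $B(t)$. There are at most $n/k\le\varepsilon n/2$ such components, and at most $\varepsilon n/2$ components consist only of bad nodes. A spanning forest thus has at least $(1-\varepsilon)n$ edges. ∎

> **Algorithm 1: Sparse approximate NE**
>
> 1. Compute the partition of Lemma 8.
> 2. For each piece $Z$, enumerate all forests on $Z$ that are edge-disjoint from $F$. Choose one, $\Gamma_Z$, that minimizes $|\Gamma_Z|+\sum_{u\in Z}m_u(\Gamma_Z)$.
> 3. Compute the frame of Lemma 7 for $\Gamma=\bigcup_Z\Gamma_Z$.
> 4. Compute the frame of Lemma 6.
> 5. Apply Lemma 5 to the smaller frame and return the result.

**Theorem 3.** *In 2D Euclidean metrics, for every fixed $\varepsilon\in(0,1]$, Algorithm 1 computes in polynomial time a $+2$-NE whose number of edges is at most*
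$$\min\{3(n-1),\ 2\,\mathrm{OPT}-(1-\varepsilon)(n-1)\}\le\left(\tfrac32+\varepsilon\right)\mathrm{OPT}.$$

*Proof.* The number of forests on a piece is bounded by a function of $\varepsilon$, and all other steps take polynomial time. By Lemma 5, the output is a $+2$-NE.

The value $m_u$ depends only on the forest edges incident to $u$. Hence $\Gamma$ minimizes $\operatorname{val}$ among all forests that avoid $F$ and have all their edges inside pieces.

Let $E^*$ be the edge set of an optimal navigable network. Let $T\subseteq E^*$ be the forest from Lemma 8, and put $\Gamma^*=T\setminus F$. Since $F\cup T\subseteq E^*$, the edges of $E^*\setminus(F\cup T)$ at $u$ extend $N_{F\cup\Gamma^*}(u)$ to a greedy routing set. Summing over all agents gives
$$\sum_{u\in\mathcal P}m_u(\Gamma^*)\le2\,(\mathrm{OPT}-|F\cup T|).$$
Therefore
$$\operatorname{val}(\Gamma)\le\operatorname{val}(\Gamma^*)\le2\,\mathrm{OPT}-|F\cup T|\le2\,\mathrm{OPT}-(1-\varepsilon)(n-1).$$
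By Lemmas 5, 6 and 7, the number $L$ of edges in the output is at most the stated minimum.

Finally, $n-1\ge L/3$ gives $L\le2\,\mathrm{OPT}-(1-\varepsilon)L/3$. The same inequalities hold for the minimum itself in place of $L$. Both are thus at most
$$\frac{6}{4-\varepsilon}\,\mathrm{OPT}\le\left(\tfrac32+\varepsilon\right)\mathrm{OPT}.\qquad∎$$

## 4 Conclusion

In the plane, a navigable network in which no agent can save more than two edges can be computed within a factor $3/2+\varepsilon$ of the optimum. The price of anarchy is at least $37/21$, so an analysis that only bounds the cost of arbitrary equilibria cannot give this guarantee. In general metrics and in high dimension, exact equilibria may fail to exist.

Three questions remain open for the plane: the exact price of anarchy in $[37/21,\,9/5]$, the existence of exact equilibria, and the best achievable approximation factor. Our analysis reaches $3/2$ only when the optimum has about $2n$ edges, which makes these instances the natural next case to study.
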